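# The Optimal Width of Comparative Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The comparative neural network (CmpNN) is known to be a universal approximator of preference functions, but that result does not say how many hidden neurons are needed. We determine this number, up to constant factors, for arbitrary preferences on $n$ objects in general position in $\mathbb R^d$. For all $1\le d\le n$ and $0<\varepsilon\le 1/4$, the worst-case width of a ReLU comparator with uniform error $\varepsilon$ is of order**

$$\frac{n^2}{d^2}+\frac{n^2}{d}\min\Big\{\frac{\log(1/\varepsilon)}{\log n},\,1\Big\}.$$

**The upper bound also holds for every continuous sigmoidal activation, and the corresponding order is determined for threshold units. The width needed to reproduce every preference relation, transitive or not, is of order $n^2/(d\min\{d,\log n\})$. In low dimension this exceeds the counting bound, and it is proved by a geometric argument on nearly identical objects.**

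***Index Terms*— Memorization capacity, neural networks, preference learning, universal approximation, weight sharing.**

## I. Introduction

A pairwise ranking system orders a collection of objects by asking a comparator which of two objects is preferable. When the comparator is learned from users, its answers need not come from a score, and they may contain cycles. It is therefore important to know which preference functions a model can reproduce, and how large it must be to do so.

Rigutini *et al.* [1] answered the first question for the CmpNN, a network with one hidden layer whose shared weights enforce the symmetry of a comparison. Their Theorem 1 states that the CmpNN inherits the universal approximation property of ordinary networks. The proof doubles an ordinary network of unspecified size, so the second question is left open.

In this paper, we answer the second question for finite collections of objects. The target is arbitrary, with no assumption of smoothness or transitivity. The objects are only required to be in general position, which holds almost surely if they are drawn independently from a density. For ReLU units and $d<\log n$, there are three regimes. Up to $(\log n)/d$ bits of output precision, the width is of order $n^2/d^2$. It then grows linearly with the number of bits. At $\log n$ bits it reaches the order $n^2/d$, which suffices for any precision. For $d\ge\log n$, only the last two regimes occur.

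Section II reviews earlier results, and Section III states the main theorem. The networks are constructed in Section IV and shown to be optimal in Section V. Section VI concludes the paper.

## II. Related Works

The doubling argument of [1] is an instance of averaging over a finite group, which was studied in general by Yarotsky [2]. Siegel *et al.* [3] obtained rates for several equivariant architectures on Hölder classes, and Chen *et al.* [4] compared two-layer ReLU networks with and without equivariance constraints. Rajkumar *et al.* [5] studied representations of tournaments in which the object vectors may be chosen. Here the vectors are given.

Our problem is closer to memorization. Baum [6] showed that $O(N/D)$ threshold units fit binary labels on $N\ge D$ points in general position in $\mathbb R^D$. Bubeck *et al.* [7] obtained the same order for real labels and ReLU units. The inputs of a comparator are not in general position, since $(x,y),(x,y'),(x',y),(x',y')$ form a parallelogram. The thin slabs used in those papers can still be applied for one $y$ at a time, which gives $O(n^2/d)$ neurons. At fixed precision, we improve this by a factor of order $\min\{d,\log n\}$ and prove that the improvement is optimal.

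Logarithmic savings are known on two special domains. Every subset of $\{0,1\}^D$ can be exactly covered by $O(2^D/D^2)$ hyperplanes [8], which improves the bound in [9] and yields threshold networks of that size on the cube. Pudlák and Rödl [10] decomposed $n\times n$ Boolean matrices into $O(n/\log n)$ fat matchings, now called blocky matrices (see also [11]). Their result corresponds to one-hot objects. These are the closest precedents of our upper bound, and in both the dimension is tied to the number of points. Our construction uses the decomposition of [10], which we reprove for completeness, and Lupanov's idea [12] of grouping rows that agree on a few columns.

One of our lower bounds is an application of standard counting techniques [13]–[15]. The other borrows from Sontag [16] the idea of giving different labels to nearly coincident points. In his setting, the inputs move independently. The $n^2$ inputs of a comparator have only $nd$ degrees of freedom, so a different argument is needed. That argument, in Section V-B, is the main technical contribution of this paper.

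## III. Preference Approximation with the CmpNN

### A. CmpNN Architecture

A *scalar network* of width $m$ is a function

$$g(x,y)=c_0+\sum_{\nu=1}^m c_\nu\,\sigma(\ell_\nu(x,y)),\qquad x,y\in\mathbb R^d,$$

where the $\ell_\nu$ are affine. As in Theorem 1 of [1], the output units are linear. The sharing rules of [1] state that a CmpNN of width $2m$ computes

$$\begin{aligned}h_\succ(x,y)&=c_0+\sum_{\nu=1}^m\big[c_\nu\,\sigma(\ell_\nu(x,y))+c'_\nu\,\sigma(\ell_\nu(y,x))\big],\\ h_\prec(x,y)&=h_\succ(y,x).\end{aligned}\tag{1}$$

Taking $c'_\nu=0$ shows that every scalar network of width $m$ is the first output of a CmpNN of width $2m$. Conversely, for any network with two outputs, both $h_\succ$ and $h_\succ-h_\prec$ are scalar networks with the same hidden layer.

We call $\sigma$ *localizing* if some finite combination

$$\varphi(s)=\sum_{j=1}^{\kappa}\gamma_j\,\sigma(a_js+b_j)$$

satisfies $\varphi(0)=1$ and $\varphi(s)\to0$ as $|s|\to\infty$. Every nonconstant $\sigma$ with finite limits at $\pm\infty$ is localizing, by taking a normalized difference of two translates. This includes the logistic function, $\tanh$, and the threshold $\mathbf 1_{[0,\infty)}$.

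We call $\sigma$ *piecewise affine* if

$$\sigma=\sigma_0+\sum_{j=1}^{\mu}\mathbf 1_{H_j}\sigma_j,\tag{2}$$

where the $\sigma_j$ are affine and the $H_j$ are open or closed half-lines. A continuous piecewise affine function that is not affine, such as the ReLU, is localizing. Indeed, its second differences have compact support, and one of them is nonzero.

### B. Approximation Capability

A set $X\subset\mathbb R^d$ of $n$ objects is in *general position* if each subset with at most $d+1$ elements is affinely independent. We assume $n\ge4$ and $1\le d\le n$. Larger dimensions reduce to $d=n$ by an affine change of coordinates.

A *preference function* is a map $k=(k_\succ,k_\prec):X\times X\to[0,1]^2$ with $k_\succ(x,y)=k_\prec(y,x)$. Errors are measured by the maximum over all pairs and both outputs. Let $W(n,d,\varepsilon)$ be the least CmpNN width that suffices to approximate, within $\varepsilon$, every preference function on every such $X$.

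Sometimes only the decisions matter. A *tournament* selects exactly one of $x\succ y$ and $y\succ x$ for any two distinct objects. A function $g$ *represents* the tournament if $g(x,y)>0$ in the first case and $g(x,y)<0$ in the second. Let $W^*(n,d)$ be the least width with which $h_\succ-h_\prec$ can represent every tournament on every such $X$. Approximating the indicator of $x\succ y$ gives

$$W^*(n,d)\le W(n,d,\varepsilon)\qquad(\varepsilon\le1/4).\tag{3}$$

Logarithms have base two, and all implied constants depend only on $\sigma$.

*Theorem 1:* Let $0<\varepsilon\le1/4$, $\lambda=\log(1/\varepsilon)$, and

$$\Phi_\tau=\frac{n^2}{d^2}+\frac{n^2}{d}\min\Big\{\frac{\lambda}{\log n},\,\tau\Big\}.$$

1) If $\sigma$ is localizing, then $W=O(\Phi_d)$. If it is also continuous, then $W=O(\Phi_1)$.

2) If $\sigma$ is continuous, piecewise affine and not affine, then $W=\Theta(\Phi_1)$. If $\sigma$ is the threshold, then $W=\Theta(\Phi_d)$. In both cases,

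$$W^*=\Theta\Big(\frac{n^2}{d\min\{d,\log n\}}\Big).$$

3) If $\sigma$ is the logistic function or $\tanh$, then $W=\Theta(\Phi_1)$ whenever $d\lambda\ge\log n$, and $W^*=\Theta(n^2/(d\log n))$ whenever $d\ge\log n$.

All the lower bounds remain valid for networks without weight sharing.

*Proof:* We combine Theorems 2–4, which are proved in the next two sections. Apply Theorem 2 to $k_\succ$ and use the resulting network as $h_\succ$ in (1). The second output has the same error, because $X\times X$ is invariant under exchanging $x$ and $y$. This proves the upper bounds on $W$. Those on $W^*$ follow from (3) with $\varepsilon=1/4$.

For the lower bounds, Theorem 3 supplies the second term of $\Phi_1$ or $\Phi_d$, as well as $W^*=\Omega(n^2/(d\log n))$. Under the conditions of point 3, these terms are at least of order $n^2/d^2$. In point 2, the term $n^2/d^2$ is supplied by Theorem 4 and (3). Theorems 3 and 4 concern arbitrary scalar networks, so they do not use weight sharing. ■

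*Example 1:* Consider ReLU comparators and tournaments. One-hot objects need width $\Theta(n/\log n)$. With $d=\lceil\log n\rceil$ real features, the worst-case width is $\Theta(n^2/\log^2n)$. With $d=\lceil\sqrt{\log n}\rceil$, it is $\Theta(n^2/\log n)$, whereas counting only gives $\Omega(n^2/\log^{3/2}n)$.

## IV. Construction of the Comparator

In this section, $X$ is in general position and $\sigma$ is localizing. A function on $X\times X$ is viewed as a table with rows $x$ and columns $y$. Its *cost* is the least $M$ such that it is a limit, on $X\times X$, of sums of $M$ functions $c\,\varphi(\ell(x,y))$ with $\ell$ affine. Cost is subadditive, and a bound on the cost is preserved by scalar multiples and by limits.

### A. Localized Units

A set of pairs is *blocky* if it is a union of rectangles $A_j\times B_j$, where the $A_j$ are pairwise disjoint and the $B_j$ are pairwise disjoint.

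*Lemma 1:* Let $A,B\subset X$ have at most $d$ elements each. The indicator of a blocky subset of $A\times B$ has cost at most one. If $\sigma$ is continuous, the same holds for every $[0,1]$-valued table supported on $A\times\{y\}$, where $y\in X$.

*Proof:* By general position, no object outside $A$ lies in the affine hull of $A$. Hence a generic affine function $u$ vanishing on $A$ vanishes at no other object. Choose $v$ in the same way for $B$. After rescaling $v$, the sum $u(x)+v(y)$ vanishes on $X\times X$ exactly at $A\times B$.

The sets $A$ and $B$ are affinely independent, so any $\alpha:A\to\mathbb R$ and $\beta:B\to\mathbb R$ extend to affine functions. As $s\to\infty$,

$$\varphi\big(\alpha(x)+\beta(y)+s(u(x)+v(y))\big)\longrightarrow\mathbf 1_{A\times B}(x,y)\,\varphi(\alpha(x)+\beta(y)).$$

The right-hand side therefore has cost at most one.

For a blocky set, replace $A,B$ by $\bigcup A_j,\bigcup B_j$. Put $\alpha=js'$ on $A_j$ and $\beta=-js'$ on $B_j$, and let $s'\to\infty$.

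For the second claim, take $B=\{y\}$ and $\beta=0$. A continuous $\varphi$ attains every value in $(0,1]$, and zero is obtained as a limit. ■

### B. Decomposition of the Preference Table

When $d$ is small compared with $n$, many rows agree on a short set of columns. One unit can then serve $d$ such rows.

*Lemma 2:* Let $L\ge2$ and $1\le b\le d$ be integers with $(eL)^b\le n/d$. Every table with at most $L$ distinct values has cost at most $6n^2/(db)$.

*Proof:* Divide the columns into $p=\lceil n/(Lb)\rceil$ pools of size at most $Lb$. Since $Lb\le(eL)^b\le n$, we have $p\le2n/(Lb)$.

For each row, divide each pool into pieces of at most $b$ columns on which that row is constant. At most $2L$ pieces per pool are needed, so there are at most $2Lpn$ pieces in all. The *type* of a piece consists of its set of columns and its value. The number of types is at most

$$pL\sum_{j\le b}\binom{Lb}{j}\le pL(eL)^b\le pLn/d.$$

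For each type, divide the rows having a piece of that type into groups of $d$, with at most one smaller group. This partitions the table into constant rectangles with both sides at most $d$. Their number is at most $2Lpn/d+pLn/d\le6n^2/(db)$, and Lemma 1 applies to each of them. ■

When $d$ is large, one unit must serve several rectangles. For this we use the decomposition of [10].

*Lemma 3:* If $d\ge2$ and $|A|,|B|\le d$, every $F\subset A\times B$ is a disjoint union of $O(d/\log d)$ blocky sets.

*Proof:* We may assume $d\ge4$. Put $b=\lfloor(\log d)/2\rfloor$, $a=\lceil d^{1/4}\rceil$ and $p=\lceil d/b\rceil$. Divide $B$ into at most $p$ groups of size at most $b$. A *task* is a pair $(x,J)$ consisting of a row and a group. Its *pattern* is $\{y\in J:(x,y)\in F\}$.

We complete the tasks in rounds. Within a round, repeatedly select a group and $a$ rows, all unused in that round, whose tasks are pending and have the same pattern. Mark these $a$ tasks as completed. The round ends when no selection is possible. The elements of $F$ covered during a round form a blocky set.

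A round uses at most $d/a$ groups. When it ends, each unused group has fewer than $a2^b$ pending tasks in unused rows. Hence the unused rows contain at most

$$E=d^2/a+pa2^b=O(d^{7/4})$$

pending tasks.

Run $2p$ rounds. Each row has at most $p$ tasks, so it is unused in at least $p$ rounds. A task that is still pending has thus been counted at least $p$ times, and at most $2E$ tasks remain. They contain at most $E'=2bE$ elements of $F$.

At most $\sqrt{E'}$ rows contain more than $\sqrt{E'}$ of these elements, and each such row gives one blocky set. The other elements can be divided into at most $\sqrt{E'}$ sets with at most one element per row, and such sets are blocky. The total is at most $2p+2\sqrt{E'}=O(d/\log d)$. ■

### C. Width of the Network

*Theorem 2:* Every $f:X\times X\to[0,1]$ is approximated within $\varepsilon$ by a scalar network of width $O(\Phi_d)$. If $\sigma$ is continuous, width $O(\Phi_1)$ suffices.

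*Proof:* It is enough to find a table of the stated cost within $\varepsilon/2$ of $f$. Indeed, a table of cost $M$ is within $\varepsilon/2$ of a network of width $\kappa M$.

By Lemma 1, $f$ itself has cost at most $n^2$. If $\sigma$ is continuous, its cost is at most $n\lceil n/d\rceil$. It remains to achieve the cost

$$O\Big(\frac{n^2}{d^2}+\frac{n^2\lambda}{d\log n}\Big).\tag{4}$$

We may assume $n\ge64$. For $L=2^r$ and $J=\lceil(\lambda+1)/r\rceil$, expansion in base $L$ gives tables $f_j$ with values in $\{0,\dots,L-1\}$ such that $\sum_{j=1}^JL^{-j}f_j$ is within $\varepsilon/2$ of $f$.

Suppose that $d\le\sqrt n$, and choose

$$b=\min\Big\{d,\Big\lfloor\frac{\log n}{6}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{\log n}{6b}\Big\rfloor\ge1.$$

Then $(eL)^b\le2^{3rb}\le\sqrt n\le n/d$. By Lemma 2, the total cost is at most

$$\frac{6n^2}{db}+\frac{6n^2(\lambda+1)}{d\,br}.$$

Since $1/b\le1/d+12/\log n$ and $br\ge(\log n)/12$, this gives (4).

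Suppose that $d>\sqrt n$, and choose $r=1$. Divide $X\times X$ into $\lceil n/d\rceil^2$ rectangles with sides at most $d$. By Lemmas 1 and 3, each $f_j$ has cost

$$O\Big(\frac{n^2}{d^2}\cdot\frac{d}{\log d}\Big)=O\Big(\frac{n^2}{d\log n}\Big).$$

Summing over $j$ gives (4). ■

## V. Optimality of the Construction

### A. Counting the Preference Functions

We use Warren's bound [13] in the form given in [14]. If $M\ge P$, then $M$ polynomials of degree at most $D\ge1$ in $P$ real variables have at most $(8eDM/P)^P$ sign vectors in $\{-,0,+\}^M$. In particular, the bound $(8eDM)^P$ holds for all $M,P\ge1$.

*Theorem 3:* Let $\sigma$ be piecewise affine, logistic or $\tanh$. There is a set $X$ of $n$ objects in general position with the following properties.

1) If scalar networks of width $m$ approximate every $f:X\times X\to[0,1]$ within $\varepsilon$, then

$$m=\Omega\Big(\frac{n^2}{d}\min\Big\{\frac{\lambda}{\log n},\,1\Big\}\Big).$$

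For the threshold, the $1$ in the minimum may be replaced by $d$.

2) If they represent every tournament on $X$, then $m=\Omega(n^2/(d\log n))$.

For piecewise affine $\sigma$, every set of $n$ objects has these properties.

*Proof:* Number the objects and consider the $N=\binom n2$ pairs $(x_i,x_j)$ with $i<j$. In point 1, put $L=\lceil1/(2\varepsilon)\rceil$, so that $\log L\ge\lambda/2$. The $L$ equally spaced values from $0$ to $1$ are more than $2\varepsilon$ apart. Comparing the $N$ outputs with the $L-1$ midpoints therefore produces at least $L^N$ sign vectors. In point 2, the same holds with $L=2$ and comparison with zero. In both cases $m\ge1$, and a network has $(2d+2)m+1\le5dm$ parameters.

Let $\sigma$ have the form (2). The $N$ inputs of a neuron can be placed relative to the endpoints of the $H_j$ in at most $(8e\mu N)^{2d+1}$ ways. Once these placements are fixed, the outputs are polynomials of degree at most two in the parameters. Thus

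$$L^N\le(8e\mu N)^{(2d+1)m}(16eNL)^{5dm},$$

and so

$$N\log L=O\big(dm(\log n+\log L)\big).\tag{5}$$

For the threshold, the placements determine the hidden outputs, and only $m+1$ linear parameters remain. This improves (5) to $N\log L=O(m(d\log n+\log L))$. Solving for $m$ proves the claims.

For the logistic function, we use the substitution of [15]. Take a prime $n\le p\le2n$. For $0\le i<n$, let $x_i\in\{0,\dots,p-1\}^d$ be the reduction of $(i,i^2,\dots,i^d)$ modulo $p$. These objects are in general position, since the relevant Vandermonde determinants are nonzero modulo $p$.

Replace each hidden weight or bias $w$ by the variable $e^{-w}$. Each $e^{-\ell_\nu(x_i,x_j)}$ becomes a monomial of degree at most $4dn$. After multiplication by the positive denominators, every comparison is the sign of a polynomial of degree at most $4dnm+1$. We may assume $m\le n^2$, so this degree is at most $5n^4$ and (5) follows again. Finally, $\tanh$ and the logistic function generate the same networks. ■

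### B. Preferences on Twin Objects

When $d\lambda$ is much smaller than $\log n$, Theorem 3 does not reach $n^2/d^2$. We close the gap with a single tournament.

Put $t=\lfloor n/4\rfloor$, and let $z$ collect the coordinates of vectors $p_i,u_i,q_j,v_j\in\mathbb R^d$, for $1\le i,j\le t$. Define

$$x_{i,a}=p_i+a\eta u_i,\qquad y_{j,b}=q_j+b\eta v_j,\qquad a,b\in\{0,1\}.$$

We evaluate these expressions at a fixed $z^*$ whose coordinates are algebraically independent over $\mathbb Q$, and at a small rational $\eta>0$. The coordinates of the $4t$ objects are then algebraically independent, so the objects are in general position. Adding at most three generic objects gives $X$.

Let $\Gamma$ be the set of the $4t^2$ index pairs $((i,a),(j,b))$. Functions of $(x,y)$ are regarded as vectors in $\mathbb R^\Gamma$. The rows $(i,0),(i,1)$ form *row twin* $i$, and column twins are defined in the same way. Row twin $i$ and column twin $j$ meet in the four entries of *cell* $(i,j)$. A set $S\subset\Gamma$ *splits* a row twin if its indicator differs between the two rows in some column, and similarly for column twins.

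*Lemma 4:* For all sufficiently small $\eta$, every subset of $\Gamma$ cut out by an open or closed half-space of $\mathbb R^{2d}$ splits at most $2d$ row twins and at most $2d$ column twins.

*Proof:* By symmetry, it suffices to consider rows. Let the boundary be $\alpha\cdot x+\beta\cdot y+\gamma=0$. Suppose that distinct twins $i_1,\dots,i_{2d+1}$ are split at columns $y^1,\dots,y^{2d+1}$, respectively. Then $\alpha\ne0$, and there are $s_r\in[0,1]$ with

$$\alpha\cdot(p_{i_r}+s_r\eta u_{i_r})+\beta\cdot y^r+\gamma=0,\qquad1\le r\le2d+1.\tag{6}$$

Let $Y$ be the matrix with rows $(1,y^r)$, and let $\rho\le d+1$ be its rank over $\mathbb Q(z,\eta)$. Retain $\rho+d$ rows and $\rho$ columns that form a submatrix $Y'$ of rank $\rho$. Let $Z$ have the rows $p_{i_r}+s_r\eta u_{i_r}$, for the retained indices $r$. Laplace expansion gives

$$\det[\,Y'\mid Z\,]=\sum_{|I|=\rho}\pm\det Y'_I\,\det Z_{I^c}.$$

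Let $\eta^k$ be the largest power of $\eta$ that divides all the polynomials $\det Y'_I$, and let $\delta_I(q,v)$ be their coefficients of $\eta^k$. As $\eta\to0$, uniformly in the $s_r$,

$$\eta^{-k}\det[\,Y'\mid Z\,]\longrightarrow\sum_I\pm\,\delta_I(q,v)\det(p_{i_r})_{r\in I^c}.$$

Some $\delta_I$ is nonzero, and the determinants on the right have no monomial in common. The limit is thus a nonzero polynomial with rational coefficients, so it does not vanish at $z^*$.

Hence $[\,Y'\mid Z\,]$ is nonsingular for small $\eta$. Since $Y$ has rank at most $\rho$, on the retained rows its columns lie in the span of those of $Y'$. Equation (6) then forces $\alpha=0$, a contradiction. There are finitely many choices of indices, so one bound on $\eta$ serves for all of them. ■

The next lemma states that, at a generic point, the image of a polynomial matrix moves with bounded speed, even if the matrix loses rank as $\eta\to0$. A *weighted norm* on $\mathbb R^\Gamma$ has the form $\|f\|=\max_\omega w_\omega|f_\omega|$, with all $w_\omega>0$.

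*Lemma 5:* Let $T$ be a matrix over $\mathbb Q[z,\eta]$ with rows indexed by $\Gamma$. Let $\partial$ denote differentiation with respect to $z$ in a fixed real direction. There are $C,\eta_0>0$ such that, at $(z^*,\eta)$ with $0<\eta<\eta_0$,

$$\operatorname{dist}\big((\partial T)\theta,\ \operatorname{im}T\big)\le C\,\|T\theta\|$$

for every real vector $\theta$ and every weighted norm.

*Proof:* A minor $\Delta$ of $T$ that is not identically zero can be written as $\eta^k\widetilde\Delta(z,\eta)$, where $\widetilde\Delta(z,0)$ is a nonzero polynomial over $\mathbb Q$. Thus $\widetilde\Delta(z^*,0)\ne0$. It follows that, for some $C_0$ and all small $\eta>0$, all such minors satisfy

$$\Delta\ne0,\qquad|\partial\Delta|\le C_0|\Delta|.\tag{7}$$

Let $\rho$ be the rank of $T$ over $\mathbb Q(z,\eta)$, which we may assume to be positive. Let $M$ consist of $\rho$ independent columns. Given $\eta$ and the weights, choose a set $I$ of $\rho$ rows that maximizes $|\det M_I|\prod_{\omega\in I}w_\omega$ at $(z^*,\eta)$. With $Q=MM_I^{-1}$, we have the identity of rational functions $T=QT_I$.

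By Cramer's rule, $Q_{\omega\omega'}$ is the determinant of $M_I$ with row $\omega'$ replaced by row $\omega$, divided by $\det M_I$. The choice of $I$ and (7) give, respectively,

$$w_\omega|Q_{\omega\omega'}|\le w_{\omega'},\qquad|\partial Q_{\omega\omega'}|\le2C_0|Q_{\omega\omega'}|.$$

Differentiating the identity with $I$ fixed yields

$$(\partial T)\theta=(\partial Q)\,T_I\theta+Q\,(\partial T_I)\theta.$$

The last term lies in $\operatorname{im}M\subset\operatorname{im}T$. The first term on the right has norm at most $2C_0\rho\|T\theta\|$. ■

We now attach to a network a linear space of dimension $O(md^2)$. If the network separates the twins as prescribed, this space nearly contains the indicator of every cell.

*Theorem 4:* Let $\sigma$ have the form (2), and let $\eta$ be sufficiently small. Consider a tournament on $X$ in which $x_{i,a}\succ y_{j,b}$ if and only if $a=b$. The width $m$ of any scalar network that represents it satisfies

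$$\mu m+1\ge\frac{\lfloor n/4\rfloor^2}{99\,d^2}.$$

In particular, $m=\Omega(n^2/d^2)$.

*Proof:* For a family $\mathcal S$ of subsets of $\Gamma$, let $V(\mathcal S)\subset\mathbb R^\Gamma$ be the space of the vectors

$$f=\sum_{S\in\mathcal S}\mathbf 1_S\,\ell_S,\qquad\ell_S\text{ affine on }\mathbb R^{2d}.$$

This space is the image of a matrix over $\mathbb Q[z,\eta]$, acting on the coefficients of the $\ell_S$. Let $\partial_if$ be the derivative of this expression when $p_i$ moves in the direction $u_i$, with the index sets $S$ and the coefficients held fixed. By Lemma 5,

$$\operatorname{dist}(\partial_if,V(\mathcal S))\le C\|f\|.\tag{8}$$

The same holds when $q_j$ moves in the direction $v_j$. There are finitely many families and directions, so $C$ and $\eta_0$ can be chosen to serve for all of them and for all weighted norms. Fix a rational $\eta<\eta_0$ for which Lemma 4 holds and $5C\eta t^2<1$. This choice does not depend on the network.

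*Step 1: Differences across a twin.* Define $R_if$ to be zero outside row twin $i$, and to equal $f((i,1),\cdot)-f((i,0),\cdot)$ on both rows of that twin. Define $K_j$ in the same way for column twin $j$.

If $S$ does not split row twin $i$, then $R_i(\mathbf 1_S\ell_S)=\eta\,\partial_i(\mathbf 1_S\ell_S)$, because $\ell_S$ is affine. If $S$ splits it, introduce the four sets

$$S_{i,a,a'}=\{(i,a)\}\times\{(j,b):((i,a'),(j,b))\in S\},\qquad a,a'\in\{0,1\}.$$

Both $R_i(\mathbf 1_S\ell_S)$ and $\partial_i(\mathbf 1_S\ell_S)$ are sums of the indicators of these four sets, multiplied by affine functions of $y$.

Let $\mathcal S'$ consist of $\mathcal S$ and all the sets introduced in this way, for all $i$. We have shown that $R_if-\eta\,\partial_if\in V(\mathcal S')$. By (8),

$$\operatorname{dist}(R_if,V(\mathcal S'))\le C\eta\|f\|\qquad(f\in V(\mathcal S)).\tag{9}$$

Apply the same enlargement to $\mathcal S'$, with columns in place of rows. The resulting family $\mathcal S''$ satisfies

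$$\operatorname{dist}(K_jf,V(\mathcal S''))\le C\eta\|f\|\qquad(f\in V(\mathcal S')).\tag{10}$$

*Step 2: The enlarged space is small.* Let $g$ be a network of width $m$ that represents the tournament. By (2), $g\in V(\mathcal S)$, where $\mathcal S$ consists of $\Gamma$ and at most $\mu m$ sets cut out by half-spaces. By Lemma 4, each $S\in\mathcal S$ contributes the following sets to $\mathcal S''$.

1) The set $S$ itself, which adds at most $2d+1$ dimensions.

2) At most $8d$ sets contained in one row and at most $8d$ sets contained in one column. Each adds at most $d+1$ dimensions.

3) The sets obtained from those single-row sets by the column enlargement. A set $S_{i,a,a'}$ splits only column twins that $S$ splits, so there are at most $(8d)^2$ such sets. Each has at most one element, so it adds at most one dimension.

Consequently,

$$\dim V(\mathcal S'')\le(\mu m+1)\big(2d+1+16d(d+1)+64d^2\big)\le99d^2(\mu m+1).\tag{11}$$

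*Step 3: The enlarged space is large.* On each cell, $g$ is positive for $a=b$ and negative otherwise. Hence

$$D_{ij}:=\sum_{a,b}(-1)^{a+b}g(x_{i,a},y_{j,b})=\sum_{a,b}|g(x_{i,a},y_{j,b})|>0.$$

Use the norm with weight $1/D_{ij}$ on cell $(i,j)$. Then $\|g\|\le1$. The operators $R_i$ and $K_j$ act within cells, so their norms are at most two. The vector $e_{ij}=K_jR_ig$ equals $D_{ij}$ on cell $(i,j)$ and vanishes elsewhere.

By (9), there is $f_i\in V(\mathcal S')$ with $\|R_ig-f_i\|\le C\eta$. In particular, $\|f_i\|\le3$. By (10), there is $f_{ij}\in V(\mathcal S'')$ with $\|K_jf_i-f_{ij}\|\le3C\eta$. Therefore $\|e_{ij}-f_{ij}\|\le5C\eta$.

For any coefficients $c_{ij}$, we have $\|\sum c_{ij}e_{ij}\|=\max|c_{ij}|$. It follows that

$$\Big\|\sum_{i,j}c_{ij}f_{ij}\Big\|\ge(1-5C\eta t^2)\max_{i,j}|c_{ij}|.$$

The $t^2$ vectors $f_{ij}$ are thus linearly independent, and (11) gives the stated inequality. A constant cannot represent the tournament, so $m\ge1$ and $m\ge t^2/(99(\mu+1)d^2)$. ■

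## VI. Conclusion

On finite collections in general position, the approximation theorem of [1] has been strengthened to a width estimate that is explicit in the number of objects, the number of features and the precision. For ReLU and threshold units, the estimate is optimal up to constant factors over the whole range of these three parameters. The lower bounds also apply to unconstrained networks with one hidden layer, so the weight sharing of the CmpNN does not change the order of the required width.

For the logistic function and $\tanh$, the upper bound holds throughout, but optimality has been proved only when $d\log(1/\varepsilon)\ge\log n$. Extending Theorem 4 to these activations would settle the remaining range. The size of the weights, which our construction does not control, also remains to be studied.
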